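# On the Observability of Networked Dynamic Systems with Mean-Square Bounded Link Errors: An Exact Test and Size-Independent Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observability is studied for a discrete-time network of heterogeneous linear subsystems with arbitrary topology. Each link may carry an error whose mean square is bounded relative to the internal signals. Under a well-posedness assumption, a necessary and sufficient condition is obtained for zero output to imply zero initial state. It consists of matrix inequalities at the invariant zeros of the individual subsystems, in which zeros of equal modulus share a multiplier. For ideal links it reduces to Zhou's rank test.

The condition is also made quantitative. Let $\delta>0$ be the PBH margin of the network, and let $a\ge1$ bound the one-step growth of its state. Then the mean square of the initial state is at most $K$ times the output energy over $T$ steps, where $T=(1+o(1))a^2/\delta^2$ and $\ln K=(1+o(1))/\delta^2$ as $\delta\to0$ with $a$ fixed. These bounds do not involve the number of subsystems, and both leading terms are optimal. A family of networks with uniformly bounded data admits common $T$ and $K$ if and only if a version of the subsystem test with a tolerance holds uniformly.

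## I. Introduction

Controllability and observability determine whether the state of a system can be steered by its inputs and inferred from its outputs. For a large network, a useful criterion should work with the subsystems separately. It should also tell whether the property survives imperfect links, and whether its cost stays bounded as the network grows. A rank condition does not answer the last question, since the cost can be exponential in the number of nodes [1].

Zhou [2, Theorem 2] characterized the observability of a heterogeneous network by the transmission zeros of its subsystems: at each zero, a matrix $Y-\Phi Z$ must have full column rank. Here $\Phi$ is the connection matrix, and $Y,Z$ are computed subsystem by subsystem. This test needs a full normal rank condition, which Zhou and Zhou [3] removed by means of the Kronecker canonical form. Descriptor subsystems are treated in [4]. Further rank and eigenvector criteria appear in [5]–[7], and Murota and Soma [8] have recently developed network-respecting Kalman decompositions.

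These criteria are qualitative and concern constant connections. Extensions to random delays and missing data are asked for in [2], and quantitative measures in [4]. For a lumped system, the standard measure is the margin in the Popov–Belevitch–Hautus (PBH) test, which equals the distance to unobservability [9]. In the dual setting, Tsiamis and Pappas [10, Theorem 5] use this margin to bound the inverse Gramian. Their bound is exponential in the controllability index, which enters as a separate parameter. The PBH test also holds for bounded operators on a Hilbert space [11]. Applied to direct sums, it shows that dimension-free bounds exist for ideal links, but it does not supply their values. For recent work on unbounded generators, see [12].

This paper strengthens the criterion of [2] and its extension in [3] in three ways. All results are in discrete time and assume well-posedness (Assumption 1).

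1. The test at the subsystem zeros is extended to an exact test for links with mean-square bounded errors (Theorem 2). A variant is exact for independent identically distributed (i.i.d.) connection matrices when there is no internal feedthrough. This includes i.i.d. losses and bounded delays (Corollary 2).
2. The observation horizon and gain are bounded by the margin and a growth bound alone, with optimal leading terms (Theorem 1). To my knowledge, these bounds are new even for a single lumped system.
3. For networks with uniformly bounded data, observability uniformly in the network size is characterized by a subsystem-level test (Theorem 3 and Corollary 3). The number of test frequencies does not depend on the size.

Several ingredients are borrowed. Lossless scalings for time-varying uncertainty are familiar from robust stability [13], [14]. Related qualitative eigenvector tests are known for convex processes [15] and for systems with multiplicative noise [16]. Windowed Fourier transforms turn resolvent estimates into observability inequalities for conservative systems [17], [18]. Here the transform is averaged over the whole complex plane against a Gaussian weight. That calculation is the commutation relation of the Bargmann space [19], which Quillen [20] used in a similar way for positive Hermitian forms.

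Section II gives the model and two lemmas. Section III contains the sharp bounds and the exact test, and Section IV treats families of networks. Section V lists the remaining questions. All proofs are in the appendix.

The notation is as follows. Block diagonal and stacked matrices are written $\mathbf{diag}\{\cdot\}$ and $\mathbf{col}\{\cdot\}$. Superscripts $T$ and $H$ denote the transpose and the conjugate transpose, and $\|\cdot\|$ is the Euclidean or spectral norm. Random vectors are complex and square integrable, and $\|w\|_{\mathbf E}=(\mathbf E\|w\|^2)^{1/2}$. An inequality for an empty matrix is regarded as satisfied.

## II. System Description and Some Preliminaries

As in [2], the network $\Sigma$ consists of $N$ subsystems with real matrices,

$$
\begin{bmatrix}x(t+1,i)\\ z(t,i)\\ y(t,i)\end{bmatrix}
=\begin{bmatrix}A_{\rm TT}(i)&A_{\rm TS}(i)&B_{\rm T}(i)\\ A_{\rm ST}(i)&A_{\rm SS}(i)&B_{\rm S}(i)\\ C_{\rm T}(i)&C_{\rm S}(i)&0\end{bmatrix}
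\begin{bmatrix}x(t,i)\\ v(t,i)\\ u(t,i)\end{bmatrix}. \tag{1}
$$

Here $x$ is the state, $v$ and $z$ are the internal input and output, and $u$ and $y$ are the external ones. Omitting the index $i$ denotes the stacked vector or the block diagonal matrix. Except in the controllability statement, $u=0$. To any vector $\xi=\mathbf{col}\{x,v\}$ we attach

$$
x^+=A_{\rm TT}x+A_{\rm TS}v,\quad z=A_{\rm ST}x+A_{\rm SS}v,\quad y=C_{\rm T}x+C_{\rm S}v,\quad e=v-\Phi z,
$$

where the connection matrix $\Phi$ is an arbitrary real matrix.

The link error $e$ is divided into channels $e_1,\dots,e_L$. Given real matrices $W_1,\dots,W_L$, put $W=\mathbf{col}\{W_j\}$ and $q_j(\xi)=\|e_j\|^2-\|W_jz\|^2$. A random vector $\xi$ is *admissible* if

$$
\mathbf E\,q_j(\xi)\le0,\qquad j=1,\dots,L. \tag{2}
$$

A *trajectory* is a sequence of admissible vectors $\xi(t)$, $t\ge0$, with $x(t+1)=x^+(t)$. No independence or causality is required of the errors.

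The choice $W=0$ gives the ideal links of [2]. The model also contains every time-varying connection $v(t)=\Phi(t)z(t)$ whose block rows satisfy

$$
\|(\Phi_j(t)-\Phi_j)z\|\le\|W_jz\|\quad\text{for all } z,\ j,\ t. \tag{3}
$$

With $W_j=\varepsilon_j\Phi_j$, it covers sector-bounded distortion of channel $j$. It then also covers loss of that channel with probability at most $\varepsilon_j^2$, independently of $z(t)$.

Complex signals are only a convenience. If $\zeta$ is uniform on the unit circle and independent of a trajectory, then $\sqrt2\,\mathrm{Re}(\zeta\xi(t))$ is a real trajectory with the same mean squares.

**Assumption 1.** The matrix $I-A_{\rm SS}\Phi$ has an inverse $S$, and $\theta=\|WSA_{\rm SS}\|<1$.

This assumption is in force throughout. For ideal links it is the well-posedness assumption of [2], and for $A_{\rm SS}=0$ it always holds.

Given $b\ge1$, call $\Sigma$ *$b$-bounded* if the norms of all the matrices $A_{*\#}(i)$ and $C_*(i)$, with $*,\#\in\{{\rm T},{\rm S}\}$, are at most $b$, and so are

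$$
\|\Phi\|,\quad\|W\|,\quad\|S\|,\quad(1-\theta)^{-1}.
$$

Every network is $b$-bounded for some $b$, and $b$ need not grow with $N$. For example, suppose that $A_{\rm SS}=0$, each internal input copies one internal output, each output is copied at most $k$ times, and $W_j=\varepsilon_j\Phi_j$ with $0\le\varepsilon_j\le1$. Then the four displayed numbers are at most $\sqrt k$.

**Definition 1.** The network is *observable* if every trajectory with $y\equiv0$ has $x(0)=0$ almost surely. It is *$(T,K)$-observable* if every trajectory satisfies

$$
\|x(0)\|_{\mathbf E}^2\le K\sum_{t=0}^{T-1}\|y(t)\|_{\mathbf E}^2. \tag{4}
$$

For ideal links, the first property is ordinary observability, and the second says that the $T$-step Gramian is at least $K^{-1}I$. For imperfect links, the definition asks that no admissible error can hide the state. It does not ask for exact recovery of the state when the errors are unknown.

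The violation of (2) is measured by

$$
\nu(\xi)=\Big(\sum_j\max\{\mathbf Eq_j(\xi),0\}\Big)^{1/2}.
$$

**Lemma 1.** There is $c_1\ge1$, depending only on $b$, such that the following hold in every $b$-bounded network.

(i) Every admissible $\xi$ satisfies $\|\xi\|_{\mathbf E}\le c_1\|x\|_{\mathbf E}$.

(ii) For any random vectors $\xi=\mathbf{col}\{x,v\}$ and $x'$, there is an admissible $\xi'=\mathbf{col}\{x',v'\}$ with
$$\|v'-v\|_{\mathbf E}\le c_1\big(\|x'-x\|_{\mathbf E}+\nu(\xi)\big).$$

A *growth bound* is a number $a>0$ such that $\|x^+\|_{\mathbf E}\le a\|x\|_{\mathbf E}$ for all admissible $\xi$. By Lemma 1, $2bc_1$ is a growth bound.

Define the subsystem pencils

$$
P_i(\lambda)=\begin{bmatrix}\lambda I-A_{\rm TT}(i)&-A_{\rm TS}(i)\\ C_{\rm T}(i)&C_{\rm S}(i)\end{bmatrix},
$$

and define $P(\lambda)$ by $P(\lambda)\xi=\mathbf{col}\{\lambda x-x^+,\,y\}$. Up to permutations, $P(\lambda)=\mathbf{diag}\{P_i(\lambda)\}$.

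A *probe of radius $r$* is a random pair $(\lambda,\xi)$ in which $|\lambda|=r$ almost surely, $\xi$ is admissible, and $\|x\|_{\mathbf E}=1$. Its two components may be dependent. Put

$$
\delta(r)=\inf_{\text{probes of radius } r}\|P(\lambda)\xi\|_{\mathbf E},\qquad \delta=\inf_{r\ge0}\delta(r). \tag{5}
$$

The number $\delta$ is the *PBH margin* of $\Sigma$. For ideal links, admissibility gives $x^+=Ax$ and $y=Cx$, where $A$ and $C$ are the lumped matrices. In that case any positive $a\ge\|A\|$ is a growth bound, and

$$
\delta=\min_{\lambda\in\mathbb C}\ \sigma_{\min}\big(\mathbf{col}\{\lambda I-A,\ C\}\big)
$$

is the distance to unobservability [9].

**Lemma 2.** For all $r,r'\ge0$ and every growth bound $a$, one has $|\delta(r)-\delta(r')|\le|r-r'|$ and $\delta(r)\ge r-a$.

## III. Observability and Controllability under Link Errors

The usual proofs of the PBH test use invariant subspaces or the Cayley–Hamilton theorem. They require time invariance and give a horizon equal to the state dimension. The following inequality replaces them.

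**Lemma 3.** Let $h>0$ and $\omega_t=1/(t!\,h^t)$. For every trajectory and every $n\ge0$,

$$
(\delta^2-h)\sum_{t=0}^n\omega_t\|x(t)\|_{\mathbf E}^2\le\sum_{t=0}^n\omega_t\|y(t)\|_{\mathbf E}^2+\omega_n\|x(n+1)\|_{\mathbf E}^2. \tag{6}
$$

The weights eventually decay faster than any trajectory can grow, so the last term can be absorbed.

**Theorem 1.** Let $a,\delta_0>0$, and put $\kappa=a/\delta_0$ and $m=1+\kappa^2$.

(i) If $\Sigma$ satisfies Assumption 1, has growth bound $a$, and has margin $\delta\ge\delta_0$, then it is $(T,K)$-observable with

$$
T=\lceil m\rceil+\big\lceil2\sqrt{m\ln m}+4\ln m\big\rceil+1,\qquad K=\frac{m^2}{a^2}\exp\!\Big(\frac1{\delta_0^2}+\frac1{a^2}\Big). \tag{7}
$$

(ii) Let $a\ge1\ge\delta_0$. There are two chains of first-order subsystems with ideal links, growth bound $a$ and margin $\delta_0$, with the following properties. The first is not $(T,K)$-observable for any $T\le\kappa^2$, whatever $K$ is. The second is not $(T,K)$-observable for any $K<\delta_0\exp(\delta_0^{-2}-2)$, whatever $T$ is.

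Thus, for fixed $a\ge1$ and $\delta_0\to0$, the worst-case horizon is $\kappa^2+O(\kappa\sqrt{\ln\kappa})$, and the worst-case value of $\ln K$ is $\delta_0^{-2}+O(\ln\kappa)$. Neither depends on $N$ or on the subsystem dimensions, and the topology enters only through $a$ and $\delta_0$.

Taking $N=1$ shows that the observability index of any observable pair $(A,C)$ is at most $(1+o(1))\|A\|^2/\delta^2$ as $\|A\|/\delta\to\infty$. By duality, the index that appears as a separate parameter in [10] is bounded by the other two parameters used there.

It remains to decide from subsystem data whether $\delta>0$. Call $\lambda$ a *zero* if some $P_i(\lambda)$ has a nontrivial kernel. For a tolerance $\eta\ge0$, let the columns of $\mathbf{col}\{X_i,Y_i\}$ be an orthonormal basis of the span of those eigenvectors of $P_i(\lambda)^HP_i(\lambda)$ whose eigenvalues are at most $\eta^2$. For $\eta=0$ this is a basis of $\ker P_i(\lambda)$. Put

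$$
Z_i=A_{\rm ST}(i)X_i+A_{\rm SS}(i)Y_i,
$$

and let $X,Y,Z$ be the corresponding block diagonal matrices. For $d\in[0,1]^L$ define

$$
\Gamma_\eta(\lambda,d)=(Y-\Phi Z)^H\,\mathbf{diag}\{d_jI\}\,(Y-\Phi Z)-\sum_{j=1}^Ld_j\,Z^HW_j^TW_jZ. \tag{8}
$$

This is the matrix of the form $q_d=\sum_jd_jq_j$ on the range $\mathcal N_\eta(\lambda)$ of $\mathbf{col}\{X,Y\}$. Let $\Pi_\eta(\lambda)$ be the orthogonal projector onto $\mathcal N_\eta(\lambda)$, which is a Borel function of $\lambda$. For $\eta>0$,

$$
\|\xi-\Pi_\eta(\lambda)\xi\|\le\|P(\lambda)\xi\|/\eta. \tag{9}
$$

**Lemma 4.** Let $\eta\ge0$, and let $\Sigma$ be $b$-bounded.

(i) Let $r,\gamma\ge0$. Suppose that no $d\in[0,1]^L$ satisfies $\Gamma_\eta(\lambda,d)\succ\gamma I$ on the whole circle $|\lambda|=r$. Then there is a random pair $(\lambda,\xi)$ with $\nu(\xi)^2\le\gamma$ such that, almost surely, $|\lambda|=r$, $\|\xi\|=1$ and $\|P(\lambda)\xi\|\le\eta$.

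(ii) There is $c_2\ge1$, depending only on $b$, with the following property. Let $0<\gamma\le1$, and let $\lambda'$ be a random number such that $\Gamma_\eta(\lambda',d)\succeq\gamma I$ almost surely, for one fixed $d\in[0,1]^L$. Then every admissible $\xi$ satisfies
$$\|\xi-\Pi_\eta(\lambda')\xi\|_{\mathbf E}\ge(\gamma/c_2)\|\xi\|_{\mathbf E}.$$

**Theorem 2.** Under Assumption 1, the following statements are equivalent.

(i) The network $\Sigma$ is observable.

(ii) For every $r\ge0$ there is $d\in[0,1]^L$ such that $\Gamma_0(\lambda,d)\succ0$ at all zeros $\lambda$ with $|\lambda|=r$.

(iii) The margin $\delta$ is positive.

(iv) The network $\Sigma$ is $(T,K)$-observable for some $T$ and $K$.

For $W=0$, condition (ii) says that $Y-\Phi Z$ has full column rank at every zero. Let $G_i^{[1]}$ and $G_i^{[2]}$ be the transfer matrices of subsystem $i$ from $v$ to $y$ and to $z$. If $\lambda$ is not an eigenvalue of $A_{\rm TT}(i)$, the columns of $Y_i$ form a basis of $\ker G_i^{[1]}(\lambda)$, and $Z_i=G_i^{[2]}(\lambda)Y_i$. This is the test of [2]. Working with pencils, as in [3], also accounts for hidden modes and deficient normal rank.

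If every $P_i$ has full column normal rank, there are finitely many zeros, and (ii) is a finite collection of linear matrix inequalities. Otherwise every $\lambda$ is a zero. The way in which zeros share multipliers is essential, as the next example shows.

**Example 1.** Take two scalar subsystems

$$
x(t+1,i)=v(t,i),\qquad z(t,i)=x(t,i),\qquad y(t,i)=v(t,i)-\lambda_ix(t,i), \tag{10}
$$

with distinct nonzero real zeros $\lambda_1,\lambda_2$. Let $\Phi=0$, $W_1z=\varepsilon z_2$ and $W_2z=\varepsilon z_1$. This allows the couplings $v_1=\phi_1(t)z_2$ and $v_2=\phi_2(t)z_1$ with $|\phi_j(t)|\le\varepsilon$. The inequalities at the two zeros are

$$
d_1\lambda_1^2>d_2\varepsilon^2\qquad\text{and}\qquad d_2\lambda_2^2>d_1\varepsilon^2.
$$

If $|\lambda_1|\ne|\lambda_2|$, each inequality has its own multiplier, and the network is observable for every $\varepsilon$. If $\lambda_1=1$ and $\lambda_2=-1$, they share one, and the network is observable exactly when $\varepsilon<1$. Indeed, the gains $\phi_1(t)=-\phi_2(t)=(-1)^t$ hide the trajectory $x(t)=\mathbf{col}\{1,(-1)^t\}$. Yet this network is observable for all constant gains, so testing each frozen connection matrix would give the wrong answer.

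Controllability follows by transposition. The transposed network is obtained by replacing

$$
(A_{\rm TT},A_{\rm TS},A_{\rm ST},A_{\rm SS},C_{\rm T},C_{\rm S},\Phi)\quad\text{with}\quad(A_{\rm TT}^T,A_{\rm ST}^T,A_{\rm TS}^T,A_{\rm SS}^T,B_{\rm T}^T,B_{\rm S}^T,\Phi^T).
$$

It is given its own channels and weights.

**Corollary 1.** Let $\Phi(t)$ be a deterministic real sequence, and connect (1) by $v(t)=\Phi(t)z(t)$.

(i) If $\Sigma$ is $(T,K)$-observable and (3) holds, the resulting system is well-posed, and all its $T$-step observability Gramians are at least $K^{-1}I$.

(ii) Suppose the transposed network satisfies Assumption 1 and is $(T,K)$-observable, and $\Phi(t)^T$ satisfies its version of (3). Then every state $x$ can be reached from zero in $T$ steps with input energy at most $K\|x\|^2$.

When the distribution of the connections is known, the same method gives a test that is exact for that distribution.

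**Corollary 2.** Let $A_{\rm SS}=0$ and $v(t)=\Phi(t)z(t)$, where the real matrices $\Phi(t)$ are i.i.d. with mean $\Phi$ and finite second moments. Put $\Delta=\Phi(0)-\Phi$ and $R=Y-\Phi Z$, with $\eta=0$. The expected observability Gramian is positive definite over some finite horizon if and only if, for every $r\ge0$, there are real matrices $U$ and $D=D^T$ such that

$$
R^HDR+R^HUX+X^HU^TR-Z^H\,\mathbf E\{\Delta^TD\Delta\}\,Z\succ0 \tag{11}
$$

at all zeros of modulus $r$.

Packet losses that are i.i.d. in time have this form. So do bounded i.i.d. delays, once a shift register is added to the state and the internal output of each sender. The register contents then count as part of the state to be observed. For these models, Corollary 2 answers the question of [2] in the mean-square sense.

## IV. Conditions Independent of the Network Size

Theorem 1 gives common bounds for a family of networks whose margins stay away from zero and whose growth bounds stay bounded. One might expect the margin to be controlled by the smallest singular values of the matrices $Y-\Phi Z$. For heterogeneous subsystems this is false.

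**Example 2.** Connect the subsystems (10) by the ideal links $v_1=z_2$ and $v_2=z_1$, and let $\lambda_1=1$, $\lambda_2=1+s$ with $s>0$. At either zero, $Y-\Phi Z$ is a single column of norm one. However, the probe $\lambda=1$, $x=v=\mathbf{col}\{1,1\}/\sqrt2$ shows that $\delta\le s/\sqrt2$.

The tolerance $\eta$ removes this difficulty, because it treats nearby zeros together. Say that $\Sigma$ *passes the $(\eta,\gamma)$-test on* $\mathcal G\subseteq\mathbb C$ if, for every $r\ge0$, there is $d\in[0,1]^L$ such that

$$
\Gamma_\eta(\lambda,d)\succeq\gamma I\qquad\text{for all }\lambda\in\mathcal G\text{ with }|\lambda|=r. \tag{12}
$$

For ideal links this means $(Y-\Phi Z)^H(Y-\Phi Z)\succeq\gamma I$ on $\mathcal G$. Put $\rho=2bc_1+1$, and for $s>0$ define the polar grid

$$
\mathcal G_s=\big\{ks\zeta:\ k=0,1,\dots,\lfloor\rho/s\rfloor,\ \ \zeta^{\lceil2\pi\rho/s\rceil}=1\big\}.
$$

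**Theorem 3.** There is $c\in(0,1)$, depending only on $b$, such that the following hold for every $b$-bounded network satisfying Assumption 1 and all $\eta,\gamma,\delta_0\in(0,1]$.

(i) If $\Sigma$ passes the $(\eta,\gamma)$-test on $\mathcal G_s$ for some $s\le c\eta\gamma$, then $\delta\ge c\eta\gamma$.

(ii) If $\delta\ge\delta_0$, then $\Sigma$ passes the $(c\delta_0,c\delta_0^2)$-test on $\mathbb C$.

(iii) If $\Sigma$ is $(T,K)$-observable, then $\delta\ge\min\{1,c^TK^{-1/2}\}$.

(iv) Suppose that all subsystems belong to a fixed finite list, and that $\Sigma$ passes the $(0,\gamma)$-test on $\mathbb C$. Then $\delta$ has a positive lower bound depending only on the list, $b$ and $\gamma$.

**Corollary 3.** Consider a family of networks of arbitrary sizes and topologies that satisfy Assumption 1 and are $b$-bounded for a common $b$. Its members are $(T,K)$-observable with common $T,K$ if and only if they pass the $(\eta,\gamma)$-test on $\mathbb C$ with common $\eta,\gamma>0$. If all subsystems come from one finite list, this is also equivalent to passing the $(0,\gamma)$-test on $\mathbb C$ with a common $\gamma>0$.

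In particular, for such a family with ideal links and finitely many subsystem types, the matrices $Y-\Phi Z$ decide size-independent observability. Their smallest singular values must be uniformly positive.

Theorem 3 also gives a finite procedure that needs no normal rank condition.

**Margin Verification Procedure.**

1. Given $b$ and $\delta_0\in(0,1]$, set $\eta=c\delta_0$, $\gamma=c\delta_0^2$ and $s=c\eta\gamma$.
2. At each point of $\mathcal G_s$, compute $Y_i$ and $Z_i$ separately for every subsystem.
3. On each circle of the grid, decide whether (12) is feasible.
4. If some circle is infeasible, conclude that $\delta<\delta_0$. Otherwise conclude that $\delta\ge c^3\delta_0^3$, and obtain $T$ and $K$ from Theorem 1 with this lower bound.

The number of frequencies depends only on $b$ and $\delta_0$. The lumped model is never formed.

## V. Concluding Remarks

The zeros of the subsystems decide observability of a well-posed network even under mean-square bounded link errors, provided that zeros of equal modulus are tested together. With a tolerance, the same test decides whether the horizon and gain stay bounded over a family with uniformly bounded data. The worst-case horizon and the logarithm of the worst-case gain have been determined to leading order in the PBH margin.

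The necessity in Theorem 2 refers to the whole error class (2). For a smaller class, such as deterministic real gains, only sufficiency is claimed. The exponents in Theorem 3 and the lower-order term of $T$ in (7) are not claimed to be optimal. Exact tests for Markovian losses, and continuous-time versions of the results, are not treated here.

## Appendix: Proofs of the Technical Results

**Proof of Lemma 1.** Substituting $v=\Phi z+e$ gives $z=S(A_{\rm ST}x+A_{\rm SS}e)$. Hence $(x,e)\mapsto\xi$ is a linear bijection whose norm is bounded in terms of $b$, and every random $\xi$ satisfies

$$
\|Wz\|_{\mathbf E}\le b^3\|x\|_{\mathbf E}+\theta\|e\|_{\mathbf E}. \tag{a.1}
$$

If $\xi$ is admissible, summing (2) gives $\|e\|_{\mathbf E}\le\|Wz\|_{\mathbf E}$. Thus $\|e\|_{\mathbf E}\le b^4\|x\|_{\mathbf E}$, which proves (i).

For (ii), let $e$ and $z$ belong to the given $\xi$. For a random vector $w$ of the dimension of $z$, define $\pi(w)=\mathbf{col}\{\pi_j(w)\}$ by

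$$
\pi_j(w)=\min\{\|e_j\|_{\mathbf E},\|W_jw\|_{\mathbf E}\}\,\frac{e_j}{\|e_j\|_{\mathbf E}},
$$

with $\pi_j=0$ if $\|e_j\|_{\mathbf E}=0$. Then

$$
\|\pi(w)-\pi(w')\|_{\mathbf E}\le\|W(w-w')\|_{\mathbf E},\qquad\|\pi(z)-e\|_{\mathbf E}\le\nu(\xi).
$$

The second inequality uses $(\alpha-\beta)^2\le\alpha^2-\beta^2$ for $\alpha\ge\beta\ge0$.

The map $e'\mapsto\pi\big(S(A_{\rm ST}x'+A_{\rm SS}e')\big)$ is therefore a contraction with constant $\theta$ on the space of square integrable vectors. Let $e'$ be its fixed point, and let $\xi'$ and $z'$ correspond to $(x',e')$. Since $e'=\pi(z')$, the vector $\xi'$ is admissible. Applying (a.1) to $\xi'-\xi$ gives

$$
\|e'-e\|_{\mathbf E}\le\|W(z'-z)\|_{\mathbf E}+\nu(\xi)\le b^3\|x'-x\|_{\mathbf E}+\theta\|e'-e\|_{\mathbf E}+\nu(\xi).
$$

So $\|e'-e\|_{\mathbf E}\le b^4\|x'-x\|_{\mathbf E}+b\,\nu(\xi)$, and (ii) follows. $\Diamond$

**Proof of Lemma 2.** Given a probe of radius $r$, write $\lambda=r\zeta$ with $|\zeta|=1$. Then $(r'\zeta,\xi)$ is a probe of radius $r'$, and $\|P(r'\zeta)\xi-P(r\zeta)\xi\|_{\mathbf E}=|r-r'|$. This proves the first claim. The second follows from $\|\lambda x-x^+\|_{\mathbf E}\ge r-a$. $\Diamond$

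**Proof of Lemma 3.** Let $\lambda=r\zeta$, where $\zeta$ is uniform on the unit circle and $r^2$ is exponentially distributed with mean $h$. Take $r$, $\zeta$ and the trajectory to be independent. Then $\mathbf E|\lambda|^{2t}=t!\,h^t=1/\omega_t$. Put

$$
g_t=\omega_t\bar\lambda^{\,t},\qquad g_{-1}=0,\qquad\hat\xi=\mathbf{col}\{\hat x,\hat v\}=\sum_{t=0}^ng_t\,\xi(t).
$$

Distinct powers of $\zeta$ are orthogonal, so

$$
\mathbf E\{q_j(\hat\xi)\mid r\}=\sum_{t=0}^n\omega_t^2r^{2t}\,\mathbf Eq_j(\xi(t))\le0.
$$

Thus $\hat\xi$ is admissible for each fixed $r$. Applying (5) for each $r$, by homogeneity, and then averaging over $r$ gives

$$
\delta^2\|\hat x\|_{\mathbf E}^2\le\|\lambda\hat x-\hat x^+\|_{\mathbf E}^2+\|\hat y\|_{\mathbf E}^2. \tag{a.2}
$$

Since $\mathbf E|g_t|^2=\omega_t$, the same orthogonality yields

$$
\|\hat x\|_{\mathbf E}^2=\sum_{t=0}^n\omega_t\|x(t)\|_{\mathbf E}^2,\qquad\|\hat y\|_{\mathbf E}^2=\sum_{t=0}^n\omega_t\|y(t)\|_{\mathbf E}^2.
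$$

Moreover,

$$
\lambda\hat x-\hat x^+=\sum_{t=0}^n(\lambda g_t-g_{t-1})\,x(t)-g_n\,x(n+1).
$$

For $0\le t\le n+1$, the coefficient of $x(t)$ is $\zeta^{1-t}$ times a function of $r$. These terms are therefore orthogonal as well. For $t\ge1$, the relation $\omega_{t-1}=th\,\omega_t$ gives

$$
\mathbf E|\lambda g_t-g_{t-1}|^2=(t+1)h\,\omega_t-2\omega_{t-1}+\omega_{t-1}=h\,\omega_t.
$$

For $t=0$ the value is $\mathbf E|\lambda|^2=h\omega_0$. Hence

$$
\|\lambda\hat x-\hat x^+\|_{\mathbf E}^2=h\sum_{t=0}^n\omega_t\|x(t)\|_{\mathbf E}^2+\omega_n\|x(n+1)\|_{\mathbf E}^2.
$$

Substitution into (a.2) proves (6). $\Diamond$

**Proof of Theorem 1.** (i) Take $h=a^2/m$. Then

$$
\delta^2-h\ge\frac{a^2}{\kappa^2m}\ge\frac{a^2}{m^2}.
$$

Put $p_t=\omega_t\|x(t)\|_{\mathbf E}^2$. The growth bound gives

$$
p_{t+1}\le\frac m{t+1}\,p_t,\qquad\omega_n\|x(n+1)\|_{\mathbf E}^2\le a^2p_n.
$$

Let $n_0=\lceil m\rceil$, $\ell=2\ln m$, $k=\lceil\sqrt{2m\ell}+2\ell\rceil$ and $n=n_0+k=T-1$. Since $k(k-2\ell)\ge2m\ell$,

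$$
\sum_{i=1}^k\ln\Big(1+\frac im\Big)\ge\sum_{i=1}^k\frac i{m+k}\ge\frac{k^2}{2(m+k)}\ge\ell.
$$

Consequently $p_n\le p_{n_0}\prod_{i=1}^k(1+i/m)^{-1}\le p_{n_0}/m^2$. Keeping only the terms $t=0$ and $t=n_0$ on the left of (6), we obtain

$$
\frac{a^2}{m^2}(p_0+p_{n_0})\le\sum_{t=0}^{T-1}\omega_t\|y(t)\|_{\mathbf E}^2+\frac{a^2}{m^2}\,p_{n_0}.
$$

Finally, $p_0=\|x(0)\|_{\mathbf E}^2$ and $\omega_t\le\exp(1/h)=\exp(\delta_0^{-2}+a^{-2})$. This proves (4) with the constants (7).

(ii) The construction is a truncation of the creation operator of [19]. Consider the scalar subsystems

$$
x(t+1,i)=v(t,i),\qquad z(t,i)=\delta_0\sqrt i\,x(t,i),\qquad i=1,\dots,N.
$$

The links are $v(t,1)=0$ and $v(t,i+1)=z(t,i)$. The only output is $y(t)=\delta_0\sqrt N\,x(t,N)$. Then $\|A\|=\delta_0\sqrt{N-1}$. With $x_{N+1}=0$, expanding the squares shows that

$$
\begin{aligned}
\|(\lambda I-A)x\|^2+\|Cx\|^2&=|\lambda x_1|^2+\sum_{i=1}^N\big|\lambda x_{i+1}-\delta_0\sqrt i\,x_i\big|^2\\
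&=\delta_0^2\|x\|^2+\sum_{i=1}^N\big|\bar\lambda x_i-\delta_0\sqrt i\,x_{i+1}\big|^2.
\end{aligned}
$$

The last sum vanishes when $\lambda=0$ and $x$ is the first unit vector. So the margin is exactly $\delta_0$.

Starting from that unit vector, the only nonzero output is $y(N-1)=\delta_0^N\sqrt{N!}$. Hence (4) requires $T\ge N$ and $K\ge\delta_0^{-2N}/N!$.

For the first chain take $N=\lfloor\kappa^2\rfloor+1$, so that $\|A\|\le a$. For the second take $N=\lfloor\delta_0^{-2}\rfloor$, so that $\|A\|\le1\le a$. The bound $N!\le N^{N+1/2}\exp(1-N)$ then gives

$$
K\ge\frac{N^N}{N!}\ge\frac{\exp(N-1)}{\sqrt N}\ge\delta_0\exp(\delta_0^{-2}-2).\qquad\Diamond
$$

**Proof of Lemma 4.** (i) Let $\mathcal S$ be the set of pairs $(\lambda,\xi)$ with $|\lambda|=r$, $\|\xi\|=1$ and $\xi\in\mathcal N_\eta(\lambda)$. The last condition reads $\varphi(P(\lambda)^HP(\lambda))\xi=0$ for the continuous function $\varphi(\tau)=\max\{\tau-\eta^2,0\}$. So $\mathcal S$ is compact, and by hypothesis it is nonempty.

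Let $\mathcal Q\subset\mathbb R^L$ be the convex hull of the vectors $\mathbf{col}\{q_j(\xi)\}$ with $(\lambda,\xi)\in\mathcal S$. It is compact, and the hypothesis says that $\min_{p\in\mathcal Q}d^Tp\le\gamma$ for all $d\in[0,1]^L$. The minimax theorem for a bilinear function on compact convex sets provides $p\in\mathcal Q$ with

$$
\sum_j\max\{p_j,0\}=\max_{d\in[0,1]^L}d^Tp\le\gamma.
$$

Write $p$ as a finite convex combination and use the coefficients as probabilities on $\mathcal S$. This gives the required pair.

(ii) For $d\in[0,1]^L$ one has $-\|Wz\|^2\le q_d(\xi)\le\|e\|^2$. Hence the matrix of $q_d$ has norm at most some $\beta\ge1$ depending only on $b$. Put $c_2=8\beta$ and $\xi'=\Pi_\eta(\lambda')\xi$.

If $\|\xi-\xi'\|_{\mathbf E}\ge\|\xi\|_{\mathbf E}/2$, the claim holds. Otherwise $\|\xi\|_{\mathbf E}/2\le\|\xi'\|_{\mathbf E}\le\|\xi\|_{\mathbf E}$. Since $\mathbf Eq_d(\xi)\le0$,

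$$
\frac\gamma4\|\xi\|_{\mathbf E}^2\le\mathbf Eq_d(\xi')-\mathbf Eq_d(\xi)\le2\beta\,\|\xi\|_{\mathbf E}\,\|\xi-\xi'\|_{\mathbf E},
$$

and the claim holds again. $\Diamond$

**Proof of Theorem 2.** (i)$\Rightarrow$(ii). Suppose (ii) fails at $r$. Lemma 4(i) with $\eta=\gamma=0$ gives an admissible $\xi$ and a random $\lambda$ with $|\lambda|=r$, $\|\xi\|=1$ and $P(\lambda)\xi=0$. Put $\xi(t)=\lambda^t\xi$, where $0^0=1$.

Then $\mathbf Eq_j(\xi(t))=r^{2t}\mathbf Eq_j(\xi)\le0$, $x(t+1)=x^+(t)$ and $y\equiv0$. By Lemma 1(i), $\|x(0)\|_{\mathbf E}>0$. So $\Sigma$ is not observable.

(ii)$\Rightarrow$(iii). Fix $r$ and its multiplier $d$. We claim that for some $\eta\in(0,1]$, $\Gamma_\eta(\lambda,d)\succeq\eta I$ on the whole circle $|\lambda|=r$. If not, there are points $\lambda_k$ on the circle and unit vectors $\xi_k$ with $\|P(\lambda_k)\xi_k\|\le1/k$ and $q_d(\xi_k)<1/k$. A limit point gives a unit vector $\xi\in\ker P(\lambda)$ with $q_d(\xi)\le0$, contrary to (ii).

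Lemma 4(ii) and (9), applied to any probe of radius $r$, now give $\delta(r)\ge\eta^2/c_2>0$. By Lemma 2, $\delta(r)$ is continuous and tends to infinity with $r$. Hence $\delta>0$.

The implication (iii)$\Rightarrow$(iv) is Theorem 1(i), and (iv)$\Rightarrow$(i) is immediate. $\Diamond$

**Proof of Corollary 1.** Under (3), every deterministic $\xi$ with $v=\Phi(t)z$ is admissible. If $x=0$, Lemma 1(i) forces $v=0$, so $I-\Phi(t)A_{\rm SS}$ is invertible. Every solution, started at any time, is a trajectory. Inequality (4) then proves (i).

For (ii), well-posedness follows by applying (i) to the transposed network. Let $A(t)$ and $B(t)$ be the lumped matrices for the connection $\Phi(t)$. The transposed network with connection $\Phi(t)^T$ has state matrix $A(t)^T$ and output matrix $B(t)^T$. Therefore the reachability Gramian $G$ on $0,\dots,T-1$ is the observability Gramian of the transposed network under the reversed sequence $\Phi(T-1-t)^T$. By (i), $G\succeq K^{-1}I$. The least energy needed to reach $x$ is $x^TG^{-1}x\le K\|x\|^2$. $\Diamond$

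**Proof of Corollary 2.** Replace (2) by the constraints

$$
\mathrm{Re}\,\mathbf E\{ex^H\}=0,\qquad\mathrm{Re}\,\mathbf E\{ee^H\}=\mathbf E\big\{\Delta\,(\mathrm{Re}\,\mathbf E\{zz^H\})\,\Delta^T\big\}. \tag{a.3}
$$

Each scalar equation has the form $\mathbf Eq(\xi)=0$ for a Hermitian form $q$. Take all the forms $\pm q$ as the new $q_j$. Up to a positive factor, the combinations $q_d$ are exactly the forms

$$
e^HDe+2\,\mathrm{Re}(e^HUx)-z^H\mathbf E\{\Delta^TD\Delta\}z.
$$

So condition (ii) of Theorem 2 becomes (11).

Taking the trace in the second equation of (a.3), with $z=A_{\rm ST}x$, shows that Lemma 1(i) holds with some constant. The proofs of Lemmas 2–4, Theorem 1(i) and Theorem 2 use only that bound and the fact that the $q_j$ are finitely many Hermitian forms. They remain valid, with constants depending on the network. Thus (11) is equivalent to (4) holding, for some $T$ and $K$, on all trajectories that obey (a.3).

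The constraints (a.3) determine $\mathrm{Re}\,\mathbf E\{\xi\xi^H\}$ from $\mathrm{Re}\,\mathbf E\{xx^H\}$. By induction on $t$, all the numbers $\|y(t)\|_{\mathbf E}$ are determined by $\Xi=\mathrm{Re}\,\mathbf E\{x(0)x(0)^H\}$.

Now start the random network from a real initial state with second moment $\Xi$, independent of the connections. It obeys (a.3), because $\Phi(t)$ is independent of $x(t)$. Hence every trajectory satisfies

$$
\sum_{t<T}\|y(t)\|_{\mathbf E}^2=\mathrm{tr}(G_T\,\Xi),
$$

where $G_T$ is the expected Gramian. Every real $\Xi\succeq0$ occurs, so (4) is equivalent to $G_T\succeq K^{-1}I$. $\Diamond$

**Proof of Theorem 3.** By Lemma 2, $\delta(r)\ge1$ for $r\ge\rho$. In (i), (iii) and (iv) it therefore suffices to take a probe $(\lambda,\xi)$ of radius $r\le\rho$ and to bound $\epsilon=\|P(\lambda)\xi\|_{\mathbf E}$ from below. Note that $\|\xi\|_{\mathbf E}\ge1$. Choices among finitely many points are made in a fixed order. Each assertion stays true when $c$ is decreased, so $c$ may be chosen separately in each part.

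(i) Let $\lambda'$ be a nearest point to $\lambda$ among the grid points of modulus $s\lfloor r/s\rfloor$. Then $|\lambda-\lambda'|\le2s$, and $|\lambda'|$ is deterministic. Lemma 4(ii) and (9) give

$$
\gamma/c_2\le(\epsilon+2s)/\eta.
$$

If $s\le\eta\gamma/(4c_2)$, then $\epsilon\ge\eta\gamma/(2c_2)$.

(ii) Put $\eta=c\delta_0$ and $\gamma=c\delta_0^2$, and suppose that the test fails at some radius. Take the pair $(\lambda,\xi)$ provided by Lemma 4(i). Lemma 1(ii) with $x'=x$ gives an admissible $\xi'$ with $\|\xi'-\xi\|_{\mathbf E}\le c_1\sqrt\gamma$.

If $c_1\sqrt c\le1/2$, then $\|x\|_{\mathbf E}\ge\|\xi'\|_{\mathbf E}/c_1\ge1/(2c_1)$. Since $\xi'$ and $\xi$ differ only in $v$,

$$
\|P(\lambda)\xi'\|_{\mathbf E}\le\eta+2bc_1\sqrt\gamma.
$$

Normalizing $\xi'$ yields $\delta\le2c_1(c+2bc_1\sqrt c)\,\delta_0$. For $c$ small enough in terms of $b$, this contradicts $\delta\ge\delta_0$.

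(iii) We construct a trajectory close to the admissible vectors $\lambda^t\xi$. Put $x(0)=x$. Given $x(t)$, let $\mu_t=\|x(t)-\lambda^tx\|_{\mathbf E}$. By Lemma 1(ii) there is an admissible $\xi(t)$ with state $x(t)$ and

$$
\|\xi(t)-\lambda^t\xi\|_{\mathbf E}\le(1+c_1)\mu_t.
$$

Set $x(t+1)=x^+(t)$.

Let $g=2b(1+c_1)$. Both $\mu_{t+1}$ and $\|y(t)\|_{\mathbf E}$ are at most $w_t=g\mu_t+\rho^t\epsilon$. We have $w_0=\epsilon$ and $w_{t+1}\le gw_t+\rho^{t+1}\epsilon$, so $w_t\le(g+\rho)^t\epsilon$. Inequality (4) now gives

$$
1\le K\,T(g+\rho)^{2T}\epsilon^2\le K\,\big(2(g+\rho)\big)^{2T}\epsilon^2,
$$

which proves the claim.

(iv) Let $\Lambda$ be the finite set of points at which some listed pencil has rank below its normal rank. Let $\sigma(\lambda)$ be the minimum of $1$ and all nonzero singular values of the listed pencils at $\lambda$. This function is positive everywhere and continuous outside $\Lambda$, and

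$$
\|\xi-\Pi_0(\lambda)\xi\|\le\|P(\lambda)\xi\|/\sigma(\lambda). \tag{a.4}
$$

Let $\sigma_0$ be the minimum of $\sigma$ on $\Lambda$. For $s>0$, let $\psi(s)$ be its minimum on the compact set

$$
\{\lambda:\ |\lambda|\le\rho+1,\ \mathrm{dist}(\lambda,\Lambda)\ge s\}.
$$

A minimum over an empty set is taken to be $1$. All these numbers are positive.

Put $\gamma'=\gamma/c_2$. Choose $s_1\in(0,\gamma'\sigma_0/3]$ smaller than the gap between any two distinct moduli of points of $\Lambda$. Then set

$$
\sigma_1=\min\{\sigma_0,\psi(s_1)\},\qquad s_2=\gamma'\sigma_1/3.
$$

These numbers depend only on the list, $b$ and $\gamma$.

Suppose first that $r$ is at distance at least $s_2$ from the modulus of every point of $\Lambda$. Lemma 4(ii) with $\lambda'=\lambda$, together with (a.4), gives $\epsilon\ge\gamma'\psi(s_2)$.

Otherwise $|r-r_0|<s_2$ for one such modulus $r_0$. Move $\lambda$ radially to a point $\lambda''$ with $|\lambda''|=r_0$. If some point of $\Lambda$ is at distance less than $s_1$ from $\lambda''$, let $\lambda'$ be such a point. If not, let $\lambda'=\lambda''$. The choice of $s_1$ ensures that $|\lambda'|=r_0$ in both cases. In both cases (a.4) also gives

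$$
\|\xi-\Pi_0(\lambda')\xi\|\le\frac{\|P(\lambda)\xi\|+s_2\|x\|}{\sigma_1}+\frac{s_1\|x\|}{\sigma_0}.
$$

Take the norm $\|\cdot\|_{\mathbf E}$ and apply Lemma 4(ii) with the multiplier of radius $r_0$. This yields $\gamma'\le\epsilon/\sigma_1+2\gamma'/3$. Altogether,

$$
\delta\ge\gamma'\min\{\psi(s_2),\ \sigma_1/3\}>0.\qquad\Diamond
$$

**Proof of Corollary 3.** All members have the growth bound $2bc_1$. By Theorem 1(i) and Theorem 3(iii), common $T,K$ exist if and only if the margins have a common positive lower bound. Passing a test implies passing it with smaller $\eta\ge0$ and smaller $\gamma$, because $\mathcal N_\eta(\lambda)$ increases with $\eta$. The first equivalence now follows from Theorem 3(i) and (ii), and the second from Theorem 3(ii) and (iv). $\Diamond$

## References

[1] F. Pasqualetti, S. Zampieri and F. Bullo, "Controllability metrics, limitations and algorithms for complex networks," *IEEE Trans. Control Netw. Syst.*, vol. 1, 2014.

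[2] T. Zhou, "On the controllability and observability of networked dynamic systems," *Automatica*, vol. 52, 2015; arXiv:1401.4335.

[3] T. Zhou and Y. Zhou, "Affine dependence of network observability/controllability on its subsystem parameters and connections," arXiv:1902.04440.

[4] T. Zhou, "Regularity/controllability/observability of an NDS with descriptor form subsystems and generalized LFTs," arXiv:1903.06018.

[5] L. Wang, G. Chen, X. Wang and W. K. S. Tang, "Controllability of networked MIMO systems," *Automatica*, vol. 69, 2016.

[6] J. Trumpf and H. L. Trentelman, "Controllability and stabilizability of networks of linear systems," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[7] A. Thomas, A. Ajayakumar and R. K. George, "Controllability and observability of heterogeneous networked systems with non-uniform node dimensions and distinct inner-coupling matrices," arXiv:2410.13251.

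[8] K. Murota and T. Soma, "Quiver semistability and structured Kalman decompositions for networked linear dynamical systems," arXiv:2608.29871.

[9] R. Eising, "Between controllable and uncontrollable," *Syst. Control Lett.*, vol. 4, 1984.

[10] A. Tsiamis and G. J. Pappas, "Linear systems can be hard to learn," arXiv:2104.01120.

[11] K. Takahashi, "Exact controllability and spectrum assignment," *J. Math. Anal. Appl.*, vol. 104, 1984.

[12] B. H. Haak and F. L. Schwenninger, "The Hautus test for bounded analytic semigroups," arXiv:2611.38341.

[13] A. Megretski and S. Treil, "Power distribution inequalities in optimization and robustness of uncertain systems," *J. Math. Syst. Estim. Control*, vol. 3, 1993.

[14] J. S. Shamma, "Robust stability with time-varying structured uncertainty," *IEEE Trans. Autom. Control*, vol. 39, 1994.

[15] J.-P. Aubin, H. Frankowska and C. Olech, "Controllability of convex processes," *SIAM J. Control Optim.*, vol. 24, 1986.

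[16] W. Zhang and B.-S. Chen, "On stabilizability and exact observability of stochastic systems with their applications," *Automatica*, vol. 40, 2004.

[17] N. Burq and M. Zworski, "Geometric control in the presence of a black box," *J. Amer. Math. Soc.*, vol. 17, 2004.

[18] L. Miller, "Controllability cost of conservative systems: resolvent condition and transmutation," *J. Funct. Anal.*, vol. 218, 2005.

[19] V. Bargmann, "On a Hilbert space of analytic functions and an associated integral transform, Part I," *Comm. Pure Appl. Math.*, vol. 14, 1961.

[20] D. G. Quillen, "On the representation of Hermitian forms as sums of squares," *Invent. Math.*, vol. 5, 1968.
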